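\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bx}{\bar x}
\newcommand{\bl}{\bar\lambda}
\newcommand{\eps}{\varepsilon}

\title{A short convergence proof for Radau IIA discrete adjoints\\
and reduced gradients of smooth ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth ODEs with piecewise constant controls, integrated by the
three-stage Radau IIA scheme on a mesh which contains the control breakpoints.
Pytlak and Suski showed that the discrete adjoint states, their stage values and
the discrete reduced gradients converge with orders at least $4$, $3$ and $3$.
We give a short proof from first principles, which yields the orders $4$, $3$
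and $4$ when the derivatives of the system function up to order four and the
gradient of the cost are Lipschitz continuous. The proof tests the discrete
adjoint equations with an exact solution of the linearized system. It uses
Taylor's formula and Gronwall's inequality, and no order, convergence or
perturbation theorem for Runge--Kutta schemes. With one more derivative of the
system function, the same identity recovers the known order $5$ for adjoint
states and gradients.
\end{abstract}

\section{Introduction}

In the procedure of Pytlak and Suski for optimal control of hybrid systems
(\cite{ps1}, \cite{ps2}), gradients are obtained from the adjoint equations of
the discretized system. The main result of \cite{ps1} justifies this for a
system described by smooth ODEs, with a piecewise constant control and the
three-stage Radau IIA scheme. If $h_m$ is the largest step size, the errors are
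$O(h_m^4)$ for the adjoint states, $O(h_m^3)$ for their stage values and
$O(h_m^3)$ for the reduced gradients. The proof identifies the discrete adjoint
equations with a perturbed Radau IA scheme. It applies Butcher's order theorem
to both schemes, and combines it with local stage estimates, three uses of a
perturbation theorem and a theorem on the propagation of local errors.

Discrete adjoints have been analyzed in several other papers. Hager
(\cite{h00}) wrote them as a Runge--Kutta scheme and derived order conditions
for optimal control problems. Sandu (\cite{sa06}) showed that along a given
trajectory they retain the order of the forward scheme, and Walther
(\cite{w07}) obtained related results for explicit schemes. The simplest
earlier argument known to us is the one in Tran, Southworth and Leok
(\cite{tsl24}, Proposition 3.3). A Runge--Kutta discretization commutes with
linearization (\cite{ss16}, Theorem 3.2). Hence the order and convergence
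theory of the scheme, applied to the system together with its linearization,
bounds the error of the discrete sensitivities, and transposition carries the
bound over to the adjoint states. For Radau IIA this gives order $5$ at mesh
points, and also for gradients if the control values are treated as parameters.
The analytic work in that argument is done by the order theory which it quotes,
and the stage values are not estimated.

Our aim is to prove all three estimates of \cite{ps1} without that theory and
without discrete sensitivities. We insert an \emph{exact} solution of the
linearized system into the equations of one step, and weight the residuals with
the multipliers which the adjoint computation already provides. For Radau IIA
and a step of size $h$, the defects of a smooth function and the multipliers
have the following sizes.
\begin{center}
\begin{tabular}{lcc}
 & defect & multiplier\\ \hline
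stage equations & $O(h^4)$ & $O(h)$\\
step equation & $O(h^5)$ & $O(1)$
\end{tabular}
\end{center}
Each product is $O(h^5)$, and one telescoping sum then bounds the errors of the
adjoint states and of the gradients together. All that we need to know about
the scheme is that its weights are nonzero and that its coefficients integrate
polynomials of low degree exactly.

What we contribute is this proof, and not the rates. Its ingredients have
well-known sources. The stage adjoint variables are those of \cite{h00}.
Bounding the state error through defects is classical (\cite{hw96}, Section
IV.15). Our identity \eqref{identity} is a version with defects of the discrete
conservation law in \cite{ss16}, Lemma 2.5. Weighting residuals with adjoint
variables is the principle of duality-based error estimation (\cite{br01},
\cite{gs02}), which we apply to the linearized system. Like the convergence
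analysis in \cite{ps1}, ours concerns ODEs only. Sliding motion and the jumps
of adjoint variables are the subject of \cite{ps2}.

Sections \ref{sec:cont} and \ref{sec:discr} state the continuous and the
discrete equations. Section \ref{sec:conv} contains the theorem and its whole
proof. Section \ref{sec:compl} adds two complements: the fifth order, and the
necessity of the smoothness assumption on the system function.

\section{System and adjoint equations}\label{sec:cont}

Fix times $t_0<t_1<\dots<t_N=t_f$ and a control $u$ equal to $u_n$ on
$(t_{n-1},t_n]$. A bar marks quantities which belong to the exact trajectory.
The state solves
\[
\bx'=f(\bx,u),\qquad \bx(t_0)=x_0,
\]
and the cost is $\phi(\bx(t_f))$. Put $\bar f_x(t)=f_x(\bx(t),u(t))$ and
$\bar f_u(t)=f_u(\bx(t),u(t))$. The adjoint state and the reduced gradient with
respect to $u_n$ are given by
\begin{equation}\label{contadj}
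\bl'=-\bar f_x^T\bl,\qquad \bl(t_f)=\phi_x^T(\bx(t_f)),\qquad
\bar G_n=\int_{t_{n-1}}^{t_n}\bar f_u^T\bl\,dt .
\end{equation}
For an integer $\nu\ge1$ we use the hypothesis
\begin{quote}
$(\mathbf H_\nu)$ The function $f$, its partial derivatives up to order $\nu$,
and $\phi_x$ are Lipschitz continuous.
\end{quote}
The assumption on $f$ is that of \cite{ps1}, where the number of derivatives is
left unspecified. We need $\nu=4$ for Radau IIA, and Remark \ref{rem:smooth}
shows that the result is false for $\nu=3$. The assumption on $\phi_x$ serves
only to compare the terminal values of the two adjoint equations.

\section{Numerical calculation of adjoint states and gradients}\label{sec:discr}

Let the mesh $t_0=t(0)<\dots<t(K)=t_f$ contain every $t_n$. Put
$h(k)=t(k+1)-t(k)$ and $h_m=\max_k h(k)$. Consider an $s$-stage Runge--Kutta
scheme with coefficients $a_{ij}$, weights $b_i\ne0$ and nodes $c_i\in[0,1]$.
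It is convenient to set $a_{s+1,j}=b_j$ and $c_{s+1}=1$. Within the $k$th step
we mostly omit $k$: we write $h=h(k)$ and $\tau_i=t(k)+c_ih$, and $u$ is the
value of the control on that step. Values of piecewise continuous functions at
the ends of a step are limits from inside the step.

The discrete state equations are $x(0)=x_0$, $x(k+1)=x_{s+1}$ and
\begin{equation}\label{rk}
x_i-x(k)-h\sum_{j=1}^s a_{ij}f(x_j,u)=0,\qquad i=1,\dots,s+1 .
\end{equation}
Write $f_{xj}=f_x(x_j,u)$ and $f_{uj}=f_u(x_j,u)$, and let $R_i$ be the
multiplier of the $i$th equation. The discrete adjoint equations are
$\lambda(K)=\phi_x^T(x(K))$ and
\begin{equation}\label{adj}
R_{s+1}=\lambda(k+1),\qquad
R_j=hf_{xj}^T\sum_{i=1}^{s+1}a_{ij}R_i\quad(j\le s),\qquad
\lambda(k)=\sum_{i=1}^{s+1}R_i .
\end{equation}
In \cite{ps1} the system \eqref{rk} is denoted by $F(X^+,X,u)=0$, and
\eqref{adj} is the pair $F_{X^+}^TR=\Lambda(k+1)$, $\Lambda(k)=-F_X^TR$ written
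out by blocks, with $\Lambda(k)=(0,\dots,0,\lambda(k))$.

The stage values $\lambda_j=\lambda_j(k)$, $j=1,\dots,s$, are defined by
\begin{equation}\label{hager}
b_j\lambda_j=\sum_{i=1}^{s+1}a_{ij}R_i,\qquad\text{so that}\qquad
R_j=hb_jf_{xj}^T\lambda_j .
\end{equation}
With $\bar a_{ij}=a_{ji}b_j/b_i$, substitution gives
\begin{equation}\label{adjrk}
\lambda_i=\lambda(k+1)+h\sum_{j=1}^s\bar a_{ij}f_{xj}^T\lambda_j,\qquad
\lambda(k)=\lambda(k+1)+h\sum_{j=1}^s b_jf_{xj}^T\lambda_j .
\end{equation}
This is the correspondence with a backward Runge--Kutta step for
\eqref{contadj}. The discrete reduced gradient $G_n$ is the sum, over the steps
contained in $[t_{n-1},t_n]$, of
\[
g(k)=-F_u^TR=h\sum_{j=1}^s b_jf_{uj}^T\lambda_j .
\]
Likewise $\bar G_n$ is the sum of
$\bar g(k)=\int_{t(k)}^{t(k+1)}\bar f_u^T\bl\,dt$ over these steps.

We state the usual conditions on the coefficients as quadrature rules. For
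$i=1,\dots,s$ and all polynomials $P$ of the indicated degrees, they read
\begin{align*}
B(p):&\quad \sum_{j=1}^s b_jP(c_j)=\int_0^1P, &&\deg P<p,\\
C(q):&\quad \sum_{j=1}^s a_{ij}P(c_j)=\int_0^{c_i}P, &&\deg P<q,\\
D(r):&\quad \sum_{j=1}^s \bar a_{ij}P(c_j)=\int_{c_i}^1P, &&\deg P<r.
\end{align*}
The three-stage Radau IIA scheme has the nodes $(4\mp\sqrt6)/10$, $1$ and the
weights $(16\mp\sqrt6)/36$, $1/9$. Its $a_{ij}$ are defined by $C(3)$, and it
satisfies $B(5)$ and $D(2)$. These are arithmetic identities among the
coefficients (\cite{hw96}, Section IV.5).

\section{Convergence of adjoint states and gradients}\label{sec:conv}

The constants in $O(\cdot)$, and the generic constant $C$, depend only on the
data of Section \ref{sec:cont} and on the coefficients of the scheme.

\begin{theorem}\label{main}
Let a scheme with $b_i\neq0$ and $c_i\in[0,1]$ satisfy $B(q+1)$, $C(q)$ and
$D(r)$, where $1\le r\le q$, and assume $(\mathbf H_{q+1})$. On every mesh which
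contains the $t_n$ and has $h_m$ small enough, \eqref{rk} and \eqref{adj} have
unique solutions, and uniformly in $k$ and $i$
\begin{align}
\lambda(k)-\bl(t(k))&=O(h_m^{q+1}),\label{estnode}\\
\lambda_i(k)-\bl(t(k)+c_ih(k))&=O(h_m^{r+1}),\label{eststage}\\
\sum_{n=1}^N|G_n-\bar G_n|&=O(h_m^{q+1}).\label{estgrad}
\end{align}
In particular, for the three-stage Radau IIA scheme under $(\mathbf H_4)$ the
three orders are $4$, $3$ and $4$.
\end{theorem}

\begin{proof}
For small $h$ the equations for $(x_1,\dots,x_s)$ and for $(R_1,\dots,R_s)$ are
fixed point equations of contractions, so they have unique solutions.

Define the \emph{defects} of a function $v$ on the $k$th step by
\[
\delta_i(v)=v(\tau_i)-v(t(k))-h\sum_{j=1}^s a_{ij}v'(\tau_j),
\qquad i=1,\dots,s+1 .
\]
By $C(q)$ the first $s$ defects vanish on polynomials of degree at most $q$. By
$B(q+1)$ the last one vanishes on polynomials of degree at most $q+1$. If
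$v^{(q+1)}$ is bounded and Lipschitz on the step, subtracting a Taylor
polynomial therefore gives
\begin{equation}\label{defects}
\delta_i(v)=O(h^{q+1})\quad(i\le s),\qquad \delta_{s+1}(v)=O(h^{q+2}).
\end{equation}

\emph{States and multipliers.}
Let $e(k)=x(k)-\bx(t(k))$ and $e_i=x_i-\bx(\tau_i)$, so that $e_{s+1}=e(k+1)$.
By \eqref{rk},
\begin{equation}\label{erreq}
e_i=e(k)+h\sum_{j=1}^s a_{ij}\bigl(f(x_j,u)-f(\bx(\tau_j),u)\bigr)
-\delta_i(\bx).
\end{equation}
For small $h$ the first $s$ equations give
$\max_{j\le s}|e_j|\le2|e(k)|+Ch^{q+1}$, and then the last one gives
$|e(k+1)|\le(1+Ch)|e(k)|+Ch^{q+2}$. In the same way \eqref{adj} gives
$\max_{j\le s}|R_j|\le Ch|\lambda(k+1)|$, and then
$|\lambda(k)|\le(1+Ch)|\lambda(k+1)|$. Since $e(0)=0$ and
$\prod_k(1+Ch(k))\le\exp(C(t_f-t_0))$, we obtain for $j\le s$
\begin{equation}\label{sizes}
e(k),\ e_j=O(h_m^{q+1}),\qquad \lambda(k),\ \lambda_j=O(1),\qquad R_j=O(h).
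\end{equation}

\emph{The error identity.}
Multiply the definition of $\delta_i(v)$ by $R_i^T$ and sum over $i$. By
\eqref{adj} and \eqref{hager}, the result is
\begin{multline}\label{identity}
\lambda(k+1)^Tv(t(k+1))-\lambda(k)^Tv(t(k))\\
=h\sum_{j=1}^s b_j\lambda_j^T\bigl(v'(\tau_j)-f_{xj}v(\tau_j)\bigr)
+\sum_{i=1}^{s+1}R_i^T\delta_i(v).
\end{multline}
Choose a mesh point $t(l)$, a vector $\xi$ with $|\xi|\le1$, and a function $d$
equal to a constant $d_n$ with $|d_n|\le1$ on each $(t_{n-1},t_n]$. Write
$d(k)$ for its value on the $k$th step. Let $y$ solve
\[
y'=\bar f_xy+\bar f_ud\quad\text{on }[t(l),t_f],\qquad y(t(l))=\xi .
\]
On each control interval the coefficients of this linear equation have
Lipschitz derivatives up to order $q$. Hence $y,\dots,y^{(q+1)}$ are bounded and
Lipschitz there, uniformly in $l$, $\xi$ and $d$, and \eqref{defects} applies
to $y$. For $v=y$ the right-hand side of \eqref{identity} equals
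$g(k)^Td(k)+\rho(k)$, where
\begin{equation}\label{rho}
\begin{aligned}
\rho(k)&=h\sum_{j=1}^s b_j\lambda_j^Tw_j+\sum_{i=1}^{s+1}R_i^T\delta_i(y),\\
w_j&=\bigl(\bar f_x(\tau_j)-f_{xj}\bigr)y(\tau_j)
+\bigl(\bar f_u(\tau_j)-f_{uj}\bigr)d(k).
\end{aligned}
\end{equation}
Here $|w_j|\le C|e_j|$. By \eqref{defects} and \eqref{sizes}, every term of
$\rho(k)$ is $O(h\,h_m^{q+1})$.

Now sum \eqref{identity} over $k\ge l$, and subtract the relation
$(\bl^Ty)'=\bl^T\bar f_ud$ integrated over $[t(l),t_f]$. With
$\eps(k)=\lambda(k)-\bl(t(k))$ we get
\begin{equation}\label{repr}
\eps(l)^T\xi+\sum_{k=l}^{K-1}\bigl(g(k)-\bar g(k)\bigr)^Td(k)
=\eps(K)^Ty(t_f)-\sum_{k=l}^{K-1}\rho(k).
\end{equation}
Since $|\eps(K)|\le C|e(K)|$, the right-hand side is $O(h_m^{q+1})$, uniformly
in $l$, $\xi$ and $d$. Taking $d=0$ and maximizing over $\xi$ proves
\eqref{estnode}. Taking $l=0$, $\xi=0$ and maximizing over $d_1,\dots,d_N$
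proves \eqref{estgrad}.

\emph{Stage values.}
Integrate $\bl'=-\bar f_x^T\bl$ from $\tau_i$ to $t(k+1)$. By $D(r)$ and
Taylor's formula,
\[
\bl(\tau_i)=\bl(t(k+1))
+h\sum_{j=1}^s\bar a_{ij}\bar f_x^T(\tau_j)\bl(\tau_j)+O(h^{r+1}).
\]
Subtract this from the first equation of \eqref{adjrk}. The quantity
$E=\max_{i\le s}|\lambda_i-\bl(\tau_i)|$ then satisfies
\[
E\le|\eps(k+1)|+ChE+Ch\max_{j\le s}|e_j|+Ch^{r+1}.
\]
For small $h$, \eqref{eststage} follows from \eqref{estnode}, \eqref{sizes} and
$r\le q$.
\end{proof}

\section{Fifth order and the smoothness assumption}\label{sec:compl}

Theorem \ref{main} contains the result of \cite{ps1}. The order $5$ known from
\cite{sa06} and \cite{tsl24} can also be read from \eqref{repr}, because the
leading terms of the stage defects cancel in the weighted mean.

\begin{proposition}\label{five}
In addition to the assumptions of Theorem \ref{main}, suppose that $B(q+2)$ and
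$(\mathbf H_{q+2})$ hold. Then \eqref{estnode} and \eqref{estgrad} hold with
$O(h_m^{q+2})$. For the three-stage Radau IIA scheme under $(\mathbf H_5)$,
both errors are $O(h_m^5)$.
\end{proposition}

\begin{proof}
All sums below run from $1$ to $s$. Call a family $z_1,\dots,z_s$ of vectors or
matrices \emph{balanced} if $z_j=O(h_m^{q+1})$ and
$\sum_jb_jz_j=O(h_m^{q+2})$. This property is preserved under multiplication by
bounded factors which vary with $j$ by $O(h_m)$.

Condition $D(1)$ says that $\sum_ib_ia_{ij}=b_j(1-c_j)$, so
\[
\sum_i b_i\delta_i(v)=\sum_j b_jV'(\tau_j)-v(t(k)),
\qquad V(t)=\bigl(t-t(k+1)\bigr)v(t).
\]
If $v$ is a polynomial of degree at most $q+1$, then by $B(q+2)$ the sum on the
right equals $\bigl(V(t(k+1))-V(t(k))\bigr)/h=v(t(k))$, and the whole
expression vanishes. By Taylor's formula, the families $\delta_j(\bx)$ and
$\delta_j(y)$ are therefore balanced. Also $\delta_{s+1}(\bx)$ and
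$\delta_{s+1}(y)$ are now $O(h^{q+3})$.

By \eqref{erreq} and \eqref{sizes}, for each of $\Psi=f,f_x,f_u$ we have
\begin{align}
e_j&=e(k)-\delta_j(\bx)+O(h_m^{q+2}),\label{fine1}\\
\Psi(x_j,u)-\Psi(\bx(\tau_j),u)&=\Psi_x(\bx(t(k)),u)\,e_j+O(h_m^{q+2}).
\label{fine2}
\end{align}
With $\Psi=f$, the last equation of \eqref{erreq} gives
$|e(k+1)|\le(1+Ch)|e(k)|+Ch\,h_m^{q+2}$. Hence $e(k)=O(h_m^{q+2})$, and the
same bound holds for $\eps(K)$. Now $e_j$ is balanced by \eqref{fine1}, and so
is $w_j$ by \eqref{fine2}. The factors $\lambda_j$ and $f_{xj}$ vary with $j$
by $O(h_m)$. Thus \eqref{rho} and \eqref{hager} yield
\[
\rho(k)=h\sum_j b_j\lambda_j^T\bigl(w_j+f_{xj}\delta_j(y)\bigr)
+\lambda(k+1)^T\delta_{s+1}(y)=O(h\,h_m^{q+2}),
\]
and both estimates follow from \eqref{repr} as before.
\end{proof}

\begin{remark}\label{rem:smooth}
For the three-stage Radau IIA scheme, the fourth order in \eqref{estnode} can
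fail under $(\mathbf H_3)$. On $[0,1]$ take the state $x=(\alpha,\beta)$ with
$\alpha'=1$, $\beta'=W(\alpha)$, $x_0=0$, and take $\phi=\beta$. For $K$ equal
steps, the first component of $\eps(0)$ is the error $Q_K(W')$ of the composite
Radau quadrature for $\int_0^1W'$. The functions
\[
\omega_K(t)=K^{-3}\prod_{j=1}^3\sin^2\bigl(\pi(Kt-c_j)\bigr)
\]
are bounded in $C^3[0,1]$ and vanish at all quadrature nodes, so
$|Q_K(\omega_K)|=\gamma K^{-3}$ with a constant $\gamma>0$. By the uniform
boundedness principle, $K^4Q_K(\omega)$ is unbounded for some
$\omega\in C^3[0,1]$. Extend $\omega$ to a compactly supported $C^3$ function
and let $W'=\omega$. Then $(\mathbf H_3)$ holds, but $\eps(0)$ is not
$O(h_m^4)$.
\end{remark}

\section{Conclusions}

For smooth ODEs with piecewise constant controls aligned with the mesh, the
errors of the discrete adjoint states and of the discrete reduced gradients are
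two special cases of the identity \eqref{repr}. Its right-hand side is bounded
term by term, because the larger defects meet the smaller multipliers. The
stage estimate takes one further subtraction. This proves the convergence
result of \cite{ps1}, with one more order for the gradients, without
determining the order of any Runge--Kutta scheme beforehand.

\end{document}
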